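# Lipschitz beliefs over nonconvex moving supports, with constants polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian approach to bilevel programming, the leader places a probability measure, called a belief, on the moving set of optimal responses. The uniform distribution may fail to be Lipschitz even on a polygon that moves in a Lipschitz way, and the known positive results require convexity. We construct one rule that assigns to every compact subset $K$ of a fixed compact set in $\mathbb R^m$ a probability measure $\mu_K$ with support $K$. It satisfies
$$d_{W_1}(\mu_K,\mu_L)\le m^c\log(2sd)\,d_H(K,L)$$
whenever $K$ is described by $s$ polynomials of degree at most $d$. Here $c$ is an absolute constant and the compact set $L$ is arbitrary. The same rule gives a Lipschitz belief over every Lipschitz set-valued map definable in an o-minimal structure, with no assumption on convexity, connectedness or dimension. The logarithm is optimal up to an iterated logarithm.

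## 1 Introduction

Consider the decision-dependent stochastic problem
$$\min_{x\in X}\ \phi(x):=\int\theta(x,y)\,d\beta_x(y),\tag{1}$$
where the probability measure $\beta_x$ must concentrate on a moving set $S(x)\subset\mathbb R^m$. In bilevel programming, $S(x)$ is the set of optimal responses of the follower, and $\beta$ is the *belief* of the leader. The model is due to Mallozzi and Morgan [13], and it was developed as the Bayesian approach by Salas and Svensson [19]. The datum is $S$, and one asks which beliefs over $S$ make (1) well behaved.

Cotrina, Flores, Salas and Svensson [7] studied the Lipschitz continuity of $\phi$ for the *neutral* belief, which is uniform on $S(x)$. Their results cover Lipschitz maps with convex values of constant dimension, certain controlled changes of dimension, and linear lower-level problems. They also exhibited a Lipschitz family of trapezoids whose neutral belief is not Lipschitz. Their constants deteriorate as the volume of $S(x)$ decreases, and they left the computation of constants open.

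This raises a more basic question: *does a Lipschitz moving set carry any Lipschitz belief, and with what constant?*

For convex values, one can take the Dirac mass at the Steiner point, which is $m$-Lipschitz in the set [2, Theorem 9.4.1]. Without convexity, selections are not available. For instance, the Lipschitz semialgebraic map $x\in\mathbb C\mapsto\{y:y^2=|x|x\}$ has no continuous selection. Definable Lipschitz selections have been studied for affine values [17].

Continuous beliefs exist in great generality by the theory of Milyutin maps (see [20]), and continuous weightings of finite sets are studied in [4]. The closest quantitative result we know is due to Chazal, Cohen-Steiner and Mérigot [6, Theorem IV.1]. Their boundary measures are locally $1/2$-Hölder from the Hausdorff to the Wasserstein distance. See [9] for related estimates on convex bodies.

Our main result (Theorem 4.5) provides a single rule $K\mapsto\mu_K$, with $\operatorname{supp}\mu_K=K$, that plays the role of the Steiner point for nonconvex sets. The belief $\beta_x=\mu_{S(x)}$ is Lipschitz for the Wasserstein-1 distance whenever $S$ is Lipschitz and one of the following holds.

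- **(I)** Each $S(x)$ is described by $s$ polynomials of degree at most $d$. Then $\operatorname{Lip}(\beta)\le m^c\log(2sd)\operatorname{Lip}(S)$.
- **(II)** The graph of $S$ is definable in an o-minimal structure.

In (I), the values may have exponentially many components and arbitrary singularities, and they may split, merge or change dimension. The constant involves no volume, curvature or condition number. Some restriction on the sets is necessary: on $n$-point subsets of the plane, every rule has Lipschitz constant at least of order $\log n/\log\log n$ (Proposition 4.7).

The measure $\mu_K$ is the law of the output of a random search. Each step probes $K$ along an affine subspace and passes directly to the scale of the slice that it finds. A step contributes a polynomial in $m$ to the Lipschitz constant, however many scales it skips. The main point is that the expected number of steps is logarithmic in the complexity of $K$.

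Several ingredients are borrowed. Randomizing at the scale of the admissible error is the principle behind the extension method of Lee and Naor [12] (see also [1]). Lemma 2.1 is a truncated form of the exponential mechanism [15]. Decompositions with almost constant tangent spaces go back to Kurdyka [11], and generic polar varieties are a standard tool of real algebraic geometry [3].

Section 2 contains the notation and two probabilistic lemmas. Section 3 develops the geometry of tame sets. Section 4 constructs the rule and proves the main results. Section 5 applies them to bilevel programming, and Section 6 lists open questions.

## 2 Preliminaries and problem formulation

### 2.1 General notation

Throughout, $m\ge2$, the set $Y\subset\mathbb R^m$ is compact with positive diameter, and
$$b:=64m^3.$$
We express constants as powers of $b$ and do not optimize them. Open and closed balls are denoted by $B(z,r)$ and $\overline B(z,r)$. We write $d_H$ for the Hausdorff distance between nonempty compact sets and $d_{W_1}$ for the Wasserstein-1 distance.

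Recall that $d_{W_1}(\mu,\nu)\le\mathbb E\|\xi-\zeta\|$ whenever $\xi\sim\mu$ and $\zeta\sim\nu$. Laws with densities $p,p'$ have a *maximal coupling*, under which the two variables differ with probability $1-\int\min(p,p')$.

A set has *format* $(s,d)$, with $s,d\ge1$, if it is obtained by unions and intersections from the sets $\{g_i\ge0\}$, where $g_1,\dots,g_s$ are polynomials of degree at most $d$. Every compact semialgebraic set has some format [5, Theorem 2.7.2]. A set of $n$ points has format $(n,2)$.

*Definable* means definable in a fixed o-minimal expansion of the real field. We use three known facts.

- **(F1)** A real algebraic subset of $\mathbb R^n$ defined by polynomials of degree at most $D$ has at most $D(2D-1)^{n-1}$ connected components [16].
- **(F2)** The members of a definable family have a uniformly bounded number of connected components [8].
- **(F3)** For every finite $p$, a closed definable set is the zero set of a definable $C^p$ function [8, 4.22].

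### 2.2 Problem formulation

A *rule* assigns to each nonempty compact $K\subset Y$ a Borel probability measure $\mu_K$ concentrated on $K$. Given a metric space $X$ and $S:X\rightrightarrows Y$ with nonempty compact values, a rule induces the belief $\beta_x=\mu_{S(x)}$. If $\theta$ is $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $y$, then, as in [7, Section 2.3],
$$|\phi(x)-\phi(x')|\le L_1d(x,x')+L_2\,d_{W_1}(\beta_x,\beta_{x'}).\tag{2}$$
Our task is therefore to bound $d_{W_1}(\mu_K,\mu_L)$ by a multiple of $d_H(K,L)$.

### 2.3 Two probabilistic lemmas

The first lemma samples an approximate zero of a function in a stable way. Let $\varepsilon>0$ and $\kappa\ge1$. We call $\Delta:\mathbb R^m\to[0,\infty)$ *$(\varepsilon,\kappa)$-admissible* if it is $\kappa$-Lipschitz, vanishes somewhere, and satisfies $\operatorname{diam}\{\Delta<\varepsilon\}\le\kappa\varepsilon$. In that case, let $\nu[\Delta,\varepsilon,\kappa]$ be the law with density proportional to
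$$w=\big(e^{-\eta\Delta/\varepsilon}-e^{-\eta}\big)_+,\qquad \eta:=2m\log(4\kappa^2).$$
This density is positive exactly on $\{\Delta<\varepsilon\}$.

**Lemma 2.1.** *If $\Delta,\Delta'$ are $(\varepsilon,\kappa)$-admissible, then maximally coupled samples of $\nu[\Delta,\varepsilon,\kappa]$ and $\nu[\Delta',\varepsilon,\kappa]$ differ with probability at most $4\eta\|\Delta-\Delta'\|_\infty/\varepsilon$.*

*Proof.* Put $I=\int w$ and $I'=\int w'$. We have $\Delta\le\varepsilon/2$ on a ball of radius $\varepsilon/(2\kappa)$, and $e^{\eta/2}-1\ge(2\kappa^2)^m$. Hence $I\ge e^{-\eta}\operatorname{vol}\{\Delta<\varepsilon\}$, which gives
$$\int_{\{\Delta<\varepsilon\}}e^{-\eta\Delta/\varepsilon}\le2I.$$
The same holds for $\Delta'$. The function $t\mapsto(e^{-\eta t/\varepsilon}-e^{-\eta})_+$ is convex and nonincreasing, so its increment over an interval is controlled by its slope at the left endpoint. Thus
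$$\int|w-w'|\le\frac{2\eta}{\varepsilon}\|\Delta-\Delta'\|_\infty(I+I').$$
Finally, $1-\int\min(w/I,w'/I')\le\int|w-w'|/\max(I,I')$. ∎

The second lemma provides a finite supply of transversal directions. For an orthogonal matrix $Q$ with columns $q_1,\dots,q_m$, let $P_k^Q$ be the orthogonal projection onto $\operatorname{span}(q_1,\dots,q_k)$.

**Lemma 2.2.** *There are a set $\mathcal O$ of at most $(1+b)^{m^2}$ orthogonal matrices and a probability $\varpi$ on $\mathcal O$ with the following property. For every $k$ and every $k$-dimensional subspace $E$, with $\varpi$-probability at least $1/2$,*
$$\|P_k^Qv\|\ge\frac4b\|v\|\qquad\text{for all }v\in E.\tag{3}$$

*Proof.* Obtain $Q$ by orthonormalizing $m$ independent standard Gaussian vectors. For $k\ge1$, let $\Gamma$ have the first $k$ of these vectors as rows. Then $\|\Gamma v\|\le\|\Gamma\|_F\|P_k^Qv\|$, and $\|\Gamma\|_F\le2m$ with probability at least $3/4$.

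In an orthonormal basis of $E$, the restriction $\Gamma|_E$ is a standard Gaussian $k\times k$ matrix. If its least singular value is at most $t$, some column is within $\sqrt k\,t$ of the span of the others. This has probability at most $k^{3/2}t$. Taking $t=1/(4m^{3/2})$, we get $\|P_k^Qv\|\ge(8/b)\|v\|$ on $E$ with probability at least $1/2$.

Let $\mathcal O$ be a maximal $(2/b)$-separated subset of the orthogonal group in the operator norm. A volume comparison bounds its size. Rounding $Q$ to $\mathcal O$ changes $P_k^Q$ by at most $4/b$, so we take $\varpi$ to be the law of the rounded matrix. ∎

## 3 Some properties of tame compact sets

We show here that tame sets are limits of smooth domains of controlled complexity. This will allow us to avoid singularities altogether.

### 3.1 Approximation by regular domains

Let $\mathcal V$ consist of $\mathbb R^m$ and the $k$-dimensional subspaces
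$$\operatorname{span}\big(\{e\pm b^2q_i\}\cup\{q_l:l\le k,\ l\ne i\}\big),\tag{4}$$
where $Q\in\mathcal O$, $1\le i\le k<m$, $e\in\{0,\pm q_{k+1},\dots,\pm q_m\}$, and one sign is chosen. Then $\log|\mathcal V|=O(m^2\log m)$. For a submanifold $M$, let $\Pi_M(y)$ be the orthogonal projection onto $T_yM$.

**Definition 3.1.** A compact domain $K\subset\mathbb R^m$ with $C^1$ boundary, not necessarily connected, is *$N$-regular* if there is a finite family $\mathcal M$ of compact $C^1$ submanifolds of $\partial K$, without boundary, such that:

- **(R1)** For $V\in\mathcal V$, the *polar set* of points of $\partial K$ whose normal line lies in $V$ is either empty or a member of $\mathcal M$ of dimension $\dim V-1$. In particular, $\partial K\in\mathcal M$.
- **(R2)** If $M\in\mathcal M$ has dimension $k\ge1$, then $\|\Pi_M(y)-\Pi_M(y')\|\le1/(2b)$ on every connected subset of $M$ that misses all members of dimension $k-1$.
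- **(R3)** For every closed ball $B$, the sets $M\cap B$, $M\in\mathcal M$, have at most $N$ connected components in total.

A nonempty compact set is *$N$-tame* if it is a Hausdorff limit of $N$-regular domains.

**Proposition 3.2.**

1. *A nonempty compact set of format $(s,d)$ is $N$-tame with $\log N=O(m^2\log m+m\log(sd))$, where the implied constant is absolute.*
2. *If $X\subset\mathbb R^n$ and $S:X\rightrightarrows Y$ is $d_H$-continuous, with nonempty compact values and definable graph, then all values of $S$ are $N$-tame for a common $N$.*

*Proof.* **Step 1: smoothing.** We first approximate the set by compact domains $K'$ such that, for some function $\psi$, the boundary $\partial K'$ is open and closed in $\{\psi=0\}$ and $\nabla\psi\ne0$ on $\partial K'$.

In case 1, let $K$ be described by $g_1,\dots,g_s$, and let $\{g_0\ge0\}$ be a ball containing $K$, with $g_0$ quadratic. Replace each condition $g_i\ge0$ by $g_i+\varepsilon>0$ and intersect with $\{g_0+\varepsilon>0\}$. This gives a bounded open set $U_\varepsilon\supset K$ whose closure tends to $K$ as $\varepsilon\downarrow0$.

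For small $\varepsilon$, the polynomial $h=\prod_{i=0}^s(g_i+\varepsilon)^2$ is nonzero, and it vanishes on $\partial U_\varepsilon$. For a small regular value $t>0$ of $h$, take
$$K'=U_\varepsilon\cap\{h\ge t\},\qquad\psi=h-t.$$
These domains tend to $\overline{U_\varepsilon}$ as $t\downarrow0$, and $\deg\psi\le6sd$.

In case 2, (F3) gives a definable $C^{3m}$ function $\chi$ whose zero set is the closure of the graph of $S$. By continuity of $S$, the zero set of $\chi(x,\cdot)$ is $S(x)$ for $x\in X$. Fix an open ball $\Omega\supset Y$. For small regular values $t>0$, take $\psi=\chi(x,\cdot)^2-t$ and $K'=\Omega\cap\{\psi\le0\}$. At most $m$ derivatives are lost below, so Sard's theorem applies throughout.

**Step 2: polar sets.** Call a compact set a *piece* if it is open and closed in the zero set of a system $\psi_1=\dots=\psi_j=0$ whose gradients are independent on it.

For $V\in\mathcal V$, consider the map
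$$(O,y)\in SO(m)\times\partial K'\longmapsto\operatorname{proj}_{V^\perp}O\nabla\psi(y).$$
At a zero, $n=O\nabla\psi(y)$ is a nonzero vector of $V$. Variations of $O$ move $n$ in all directions of $n^\perp\supset V^\perp$, so $0$ is a regular value. By parametric transversality [10, Chapter 3], it remains a regular value for almost every fixed $O$.

Hence, after an arbitrarily small rotation of $K'$ and $\psi$, every nonempty polar set is a piece of dimension $\dim V-1$. Its equations are $\psi=0$ and $\operatorname{proj}_{V^\perp}\nabla\psi=0$.

**Step 3: subdivision.** Let $M$ be a piece of positive dimension, and let $J$ be the Jacobian matrix of its equations. Then $\Pi_M=I-J^\top(JJ^\top)^{-1}J$, so its entries have the form $p_{il}/\det(JJ^\top)$.

Divide $[-1,1]$ into $8bm$ equal intervals. For each entry, choose in each interval a regular value $t$ of that entry on $M$. The nonempty level sets are the *children* of $M$. There are at most $b^2$ of them, and each is a piece with the one additional equation
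$$p_{il}-t\det(JJ^\top)=0.$$
On a connected subset of $M$ missing all children, each entry of $\Pi_M$ varies by at most $1/(2bm)$. Thus the polar sets and all their descendants form a family satisfying (R1) and (R2). It has at most $|\mathcal V|b^{2m}$ members.

**Step 4: counting.** If $Z$ is the zero set defining a piece $M$, then every component of $M\cap B$ is a component of $Z\cap B$.

In case 1, each generation multiplies the degree bound by at most $2m$. All degrees are therefore at most $D=6sd(2m)^m$. With one slack variable for the ball, (F1) bounds the number of components of $Z\cap B$ by $(2D)^{m+1}$. We can take $N=|\mathcal V|b^{2m}(2D)^{m+1}$.

In case 2, the sets $Z\cap B$ lie in finitely many definable families, parametrized by $x$, the rotation, the chosen levels and the ball. We conclude by (F2). ∎

### 3.2 Sheets

A *$k$-sheet* is a set $\{y+v+\gamma(v):v\in E\}$, where $E$ is a $k$-dimensional subspace and $\gamma:E\to E^\perp$ is $(1/b)$-Lipschitz. A $0$-sheet is a point.

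**Lemma 3.3.** *Let $K$ be $N$-regular and $0\le k<m$. Suppose that $\overline B(z,R)$ misses all members of $\mathcal M$ of dimension less than $k$, and put $B'=\overline B(z,R/10)$. Then the parts in $B'$ of the $k$-dimensional members are covered by at most $N$ $k$-sheets $G$, each satisfying $G\cap B'\subset K$.*

*Proof.* For $k=0$ this is (R3). Let $k\ge1$, let $C$ be a component of $M\cap B'$ with $\dim M=k$, and choose $y\in C$. Put $E=T_yM$ and $\rho=R/3$.

Condition (R2) applies to the component of $M\cap\overline B(y,2\rho)$ containing $y$. Near each of its points, $M$ is therefore a graph over $E$ with slope less than $1/b$.

Continue the graph through $y$ over concentric discs of $E$. Over any open disc of radius at most $\rho$, it is $(1/b)$-Lipschitz and stays inside $\overline B(y,3\rho/2)$. Since $M$ is closed, it extends to the closed disc, and the local graphs then extend it to a larger one. It is thus defined on the closed disc of radius $\rho$. Composing with the projection onto that disc, we obtain a sheet $G$.

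The set $G\cap B(y,\rho)$ is an open and closed subset of $M\cap B(y,\rho)$. Since $B'\subset B(y,\rho)$, we get $C\subset G$ and $G\cap B'\subset M\subset K$. By (R3), there are at most $N$ components to cover. ∎

## 4 Lipschitz continuity of the probing belief

### 4.1 The construction

Let $K\subset\mathbb R^m$ be any nonempty compact set. A *state* for $K$ is a pair $(z,r)$ with $d(z,K)<r$. Its *ball* is $\mathbf B(z,r):=\overline B(z,b^6r)$. From a state, the search proceeds as follows.

**Step 1.** Draw $Q\sim\varpi$. Then draw uniformly $k\in\{0,\dots,m\}$, $\Lambda\in\{b,b^2\}$ and $e\in\mathcal E:=\{0,\pm q_{k+1},\dots,\pm q_m\}$. We call $(Q,k,\Lambda,e)$ a *probe*. Put
$$\Psi(y)=\Lambda\sum_{i\le k}|\langle q_i,y-z\rangle|+\Lambda\sum_{i>k}\big(|\langle q_i,y-z\rangle|-b^5r\big)_+,\qquad u(y)=\langle e,y\rangle-2\Psi(y).$$
Thus $\Psi$ penalizes the distance to an $(m-k)$-dimensional box centered at $z$. It is $(b^3/64)$-Lipschitz, and $u$ is $(b^3/16)$-Lipschitz.

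**Step 2.** Compute
$$g=\min_K\Psi,\qquad H_f=\max_K\big(\langle f,\cdot\rangle-\Psi\big),\qquad\sigma=3g+\max_{f\in\mathcal E}(H_f+H_{-f}).$$
If $\sigma=0$, stop and output the minimizer of $\Psi$ on $K$.

**Step 3.** Otherwise, put
$$\Delta(y)=\max_Ku-u(y)+b^3d(y,K).$$
Draw $r'$ uniformly in $[\sigma b^{-16},2\sigma b^{-16}]$, and then $z'\sim\nu[\Delta,r',b^{17}]$. Continue from $(z',r')$.

The number $\sigma$ is a stable substitute for the diameter of the intersection of $K$ with the box. The next lemma shows that the search is well defined.

**Lemma 4.1.** *Let $a$ be any minimizer of $\Psi$ on $K$.*

1. *We have $0\le g\le\sigma\le3b^5r$, and $\|y-a\|\le\sqrt m\,(\Psi(y)+\sigma)$ for all $y\in K$. In particular, $a$ is unique if $\sigma=0$.*
2. *In Step 3, $\Delta$ is $(r',b^{17})$-admissible. If $\Delta(z')<r'$, then $(z',r')$ is a state, $u(z')>\max_Ku-r'$, and*
$$\mathbf B(z',r')\subset\overline B(a,4\sqrt m\,\sigma)\subset\overline B(z,b^6r/10).$$
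3. *If $k=m$, then $\overline B(a,4\sqrt m\,\sigma)\subset\overline B(z,b^3r)$.*

*Proof.* Put $\alpha_f=H_f-\langle f,a\rangle+g\ge0$. Then
$$\sigma=g+\max_{f\in\mathcal E}(\alpha_f+\alpha_{-f}),\qquad\langle f,y-a\rangle\le\Psi(y)+\alpha_f-g\quad(y\in K,\ f\in\mathcal E).\tag{5}$$
This gives $|\langle q_i,y-a\rangle|\le\Psi(y)+\sigma$ for $i>k$. For $i\le k$, the same bound follows from $\Lambda|\langle q_i,y-a\rangle|\le\Psi(y)+g$. Moreover, $g\le\sqrt m\,\Lambda r$ and $H_f\le\langle f,z\rangle+b^5r$, so $\sigma\le3b^5r$. This proves 1.

Let $\bar y$ be a nearest point of $K$ to a point $y$. Then
$$\Delta(y)\ge\max_Ku-u(\bar y)+d(y,K)\ge0,$$
and $\Delta$ vanishes at the maximizers of $u$ on $K$. If $\Delta(y)<r'$, then $d(y,K)<r'$ and $u(\bar y)>u(a)-r'$. By (5),
$$2\Psi(\bar y)\le\langle e,\bar y-a\rangle+2g+r'\le\Psi(\bar y)+\sigma+r'.$$
Part 1 now yields $\|y-a\|\le r'+\sqrt m(2\sigma+r')\le3\sqrt m\,\sigma$. Since $6\sqrt m\,\sigma\le b^{17}r'$, the function $\Delta$ is admissible. Since $b^6r'\le\sigma$, the first inclusion holds.

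The second inclusion follows from $\|a-z\|\le\sqrt m\,b^5r+g/\Lambda\le2\sqrt m\,b^5r$ and $140\sqrt m\le b$. The bound on $u(z')$ is immediate from the definition of $\Delta$.

If $k=m$, then $\sigma=g\le\sqrt m\,b^2r$ and $\|a-z\|\le\sqrt m\,r$. This gives 3. ∎

The balls of successive states are nested and shrink geometrically. If the search never stops, they shrink to a point of $K$, which we take as the output. Let $\mu_K^{z,r}$ be the law of the output, and let $T_K\le\infty$ be the number of probes drawn.

To obtain full support, we randomize the first state. Draw an integer $j\ge1$ with probability $3\cdot4^{-j}$, put $r=2^{-j}\operatorname{diam}Y$, and draw $z\sim\nu[d(\cdot,K),r,2^{j+1}]$. For $K\subset Y$, the *probing rule* is
$$\mu_K:=\mathbb E\,\mu_K^{z,r}.$$
For each $y\in K$ and each $j$, we have $z\in B(y,r)$ with positive probability, and the output lies in $\mathbf B(z,r)$. Hence $\operatorname{supp}\mu_K=K$.

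### 4.2 The cost of one probe

**Proposition 4.2.** *If $(z,r)$ is a state for two compact sets $K$ and $L$, then*
$$d_{W_1}(\mu_K^{z,r},\mu_L^{z,r})\le b^{23}\,\mathbb E[T_K]\,d_H(K,L).$$

*Proof.* Let $\delta=d_H(K,L)>0$. While the two searches are in the same state, use the same probe, couple the new radii maximally, and, if these agree, couple the new centers maximally. Say that a step *fails* if either search stops or the new states differ. After a failure, continue independently. If no step fails, the outputs coincide.

Fix a common state and probe. The Lipschitz bounds in Step 1 give
$$|\sigma_K-\sigma_L|\le b^3\delta,\qquad\|\Delta_K-\Delta_L\|_\infty\le2b^3\delta.$$
Put $\bar\sigma=\max(\sigma_K,\sigma_L,b^3\delta)$, and let $a_K,a_L$ minimize $\Psi$ on $K,L$. Choose $y\in K$ within $\delta$ of $a_L$. Then $\Psi(y)\le2\bar\sigma$, so Lemma 4.1(1) gives $\|a_K-a_L\|\le4\sqrt m\,\bar\sigma$. By Lemma 4.1(2), the two final outputs are at distance at most $12\sqrt m\,\bar\sigma\le b\bar\sigma$, whatever happens later.

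We claim that the step fails with probability at most $b^{22}\delta/\bar\sigma$. This is trivial if $\bar\sigma\le2b^3\delta$. Otherwise $\bar\sigma=\max(\sigma_K,\sigma_L)$, both numbers exceed $\bar\sigma/2$, and neither search stops. The radii then differ with probability at most $2b^3\delta/\bar\sigma$.

A common radius is at least $\bar\sigma b^{-16}$, and $\eta\le b^2$ for $\kappa=b^{17}$. By Lemma 2.1, the centers differ with conditional probability at most $8b^{21}\delta/\bar\sigma$. This proves the claim.

Each step taken from a common state therefore contributes at most $b^{23}\delta$ to the expected distance between the outputs. The number of such steps, up to the first failure, is at most $T_K$. ∎

### 4.3 The number of probes

The next lemma is the core of the argument. Away from the polar sets of dimension $k-1$, the search has a definite chance of stopping or of leaving any given $k$-sheet.

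**Lemma 4.3.** *Let $K$ be $N$-regular and $0\le k<m$. Let $(z,r)$ be a state whose ball misses all members of $\mathcal M$ of dimension less than $k$. Let $G$ be a $k$-sheet with $G\cap\mathbf B(z,r)\subset K$. Then, with probability at least $1/b$, the next step either stops or produces a state whose ball misses $G$.*

*Proof.* If $d(z,G)>b^3r$, every probe with index $m$ succeeds by Lemma 4.1(3). Such probes have probability $1/(m+1)$.

Assume $d(z,G)\le b^3r$. Consider probes with index $k$ whose matrix satisfies (3) for the subspace $E$ of $G$, and write $P=P_k^Q$. It suffices to find one successful pair $(\Lambda,e)$ for each such matrix, because
$$\frac12\cdot\frac1{m+1}\cdot\frac12\cdot\frac1{2m+1}\ge\frac1b.$$

By (3) and the contraction principle, $P$ maps $G$ bijectively onto the range of $P$, with a $b$-Lipschitz inverse. Let $a\in G$ satisfy $Pa=Pz$. Then $\|a-z\|\le2b^4r$, so $a\in K$ and $g=\Psi(a)=0$. For $y\in G$ we have $\Psi(y)\ge b\|P(y-a)\|\ge\|y-a\|$. Hence
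$$u\le u(a)\quad\text{on }G.\tag{6}$$
We claim that some pair $(\Lambda,e)$ satisfies
$$\max_Ku\ge u(a)+\sigma b^{-6}.\tag{7}$$
Write $\Psi_\Lambda$ to display the dependence on $\Lambda$.

*Case 1: some $y\in K$ has $\|y-a\|\ge r$ and $\Psi_{b^2}(y)\le\|y-a\|$.* Then $\|P(y-a)\|\le b^{-2}\|y-a\|$, so some $e\in\mathcal E$ has $\langle e,y-a\rangle\ge\|y-a\|/(2\sqrt m)$. Take this $e$ and $\Lambda=b$. Using $\sigma\le3b^5r$, we get
$$u(y)-u(a)\ge\Big(\frac1{2\sqrt m}-\frac2b\Big)\|y-a\|\ge\frac r{4\sqrt m}\ge\sigma b^{-6}.$$

*Case 2: there is no such point.* Take $\Lambda=b^2$. By (5), some $e$ has $\alpha_e\ge\sigma/2$. Let $y^*$ maximize $\langle e,\cdot\rangle-\Psi$ on $K$. Comparison with $a$ gives $\Psi(y^*)\le\|y^*-a\|$, and hence $\|y^*-a\|<r$. In particular, $y^*\in\mathbf B(z,r)$, and the second sum in $\Psi$ vanishes near $y^*$.

Suppose that $\Psi(y^*)>0$, so that $\langle q_i,y^*-z\rangle\ne0$ for some $i\le k$. By the first-order optimality condition [18, Theorem 8.15], some supergradient $n$ of the concave function $\langle e,\cdot\rangle-\Psi$ at $y^*$ is normal to $K$. It has the form
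$$n=e\pm b^2q_i+\sum_{l\le k,\ l\ne i}t_lq_l.$$
This vector is nonzero and belongs to a subspace (4). Thus $y^*$ lies in a polar set of dimension $k-1$, contrary to the hypothesis. We conclude that $\Psi(y^*)=0$. Therefore $u(y^*)-u(a)=\alpha_e\ge\sigma/2$, which proves (7).

Take a probe satisfying (7). If $\sigma=0$, the search stops. Otherwise, Lemma 4.1(2) shows that every $y\in\mathbf B(z',r')$ satisfies
$$u(y)>\max_Ku-(1+b^9)r'\ge u(a)+\sigma b^{-6}-4\sigma b^{-7}>u(a).$$
By (6), this ball misses $G$. ∎

**Proposition 4.4.** *If $K$ is $N$-regular, then $\mathbb E[T_K]\le b^2(1+\log N)$ from every initial state.*

*Proof.* For $0\le k\le m$, let $\tau_k$ be the first time at which the search has stopped or its ball misses all members of $\mathcal M$ of dimension less than $k$. Thus $\tau_0=0$. Put $\tau_{m+1}=T_K$.

Let $k<m$, and condition on the state at time $\tau_k$, assuming that the search has not stopped. Apply Lemma 3.3 to its ball. By Lemma 4.1(2), all later balls lie in the smaller ball $B'$. Hence Lemma 4.3 applies to each of the at most $N$ sheets at every later step. A sheet that is missed once is missed forever, so a union bound gives
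$$\mathbb P(\tau_{k+1}>\tau_k+1+t)\le Ne^{-t/b},\qquad t=0,1,\dots$$

This bound also holds for $k=m$. Indeed, a ball that meets $K$ and misses $\partial K$ is contained in $K$. From then on, every probe with index $m$ has $\sigma=0$ and stops the search.

Summing the tails gives $\mathbb E[\tau_{k+1}-\tau_k]\le2+b(1+\log N)$. Adding these $m+1$ bounds proves the result. ∎

### 4.4 The main theorem

**Theorem 4.5.** *The probing rule satisfies $\operatorname{supp}\mu_K=K$ for every nonempty compact $K\subset Y$. If $K$ is $N$-tame, then for every nonempty compact $L\subset Y$,*
$$d_{W_1}(\mu_K,\mu_L)\le b^{26}(1+\log N)\,d_H(K,L).$$
*In particular, there is an absolute constant $c$ such that, if $K$ has format $(s,d)$,*
$$d_{W_1}(\mu_K,\mu_L)\le m^c\log(2sd)\,d_H(K,L).\tag{8}$$

*Proof.* Let $\delta=d_H(K,L)$, and let $K_n\to K$ be $N$-regular domains. A common state $(z,r)$ for $K$ and $L$ is also a state for $K_n$ when $n$ is large. Apply Propositions 4.2 and 4.4 to the pairs $(K_n,K)$ and $(K_n,L)$. The triangle inequality gives, as $n\to\infty$,
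$$d_{W_1}(\mu_K^{z,r},\mu_L^{z,r})\le b^{25}(1+\log N)\,\delta.\tag{9}$$

It remains to couple the first states. Use the same $j$ and a maximal coupling of the centers. Here $\eta\le9mj$, so by Lemma 2.1 the states differ with probability at most
$$\sum_{j\ge1}3\cdot4^{-j}\,\frac{36mj\,2^j\delta}{\operatorname{diam}Y}=\frac{216m\delta}{\operatorname{diam}Y}.$$
In that event, the outputs are at distance at most $\operatorname{diam}Y$. This adds at most $b\delta$ to (9). Finally, (8) follows from Proposition 3.2(1). ∎

Since only one of the two sets has to be tame, the theorem also applies to arbitrary compact $K,L$ at distance $\delta$. Comparing both with a $\delta$-net of $K$ gives
$$d_{W_1}(\mu_K,\mu_L)\le m^{O(1)}\,\delta\log(2+\operatorname{diam}Y/\delta),$$
in place of the order $\delta^{1/2}$ obtained for the measures of [6].

We now deduce (I) and (II). The second part of the next corollary shows that a leader who prefers another continuous belief can keep it up to any prescribed accuracy.

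**Corollary 4.6.** *Let $S:X\rightrightarrows Y$ be Lipschitz with nonempty compact values. Suppose that its values have a common format, or that $X\subset\mathbb R^n$ and its graph is definable.*

1. *The belief $\beta_x=\mu_{S(x)}$ has support $S(x)$ and is Lipschitz for $d_{W_1}$. Hence $\phi$ is Lipschitz for every Lipschitz cost $\theta$.*
2. *If $X$ is compact, every $d_{W_1}$-continuous belief $\beta^0$ over $S$ is a uniform limit of Lipschitz beliefs over $S$.*

*Proof.* Part 1 follows from Proposition 3.2, Theorem 4.5 and (2).

For part 2, take a finite Lipschitz partition of unity $(\chi_i)$ subordinate to balls $B(x_i,\rho)$. Put $r=(1+\operatorname{Lip}(S))\rho$ and
$$\beta_x=\sum_i\chi_i(x)\int\mu_{S(x)}^{z,r}\,d\beta^0_{x_i}(z).$$
By (9), the $i$-th integral is Lipschitz in $x$ on $B(x_i,\rho)$. Since $Y$ is bounded, $\beta$ is Lipschitz. The output is within $b^6r$ of $z$, so $\beta\to\beta^0$ uniformly as $\rho\to0$. ∎

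Both parts apply to the trapezoids of [7], whose neutral belief is continuous but not Lipschitz.

### 4.5 The logarithm cannot be removed

**Proposition 4.7.** *Let $J\ge1$ be an integer. Suppose that a rule on $Y=[-1,2]^2$ is $C$-Lipschitz on the sets with at most $n=(24J)^{2J}$ points. Then $C\ge(J-8)/24$. Thus the factor $\log s$ in (8) cannot be replaced by $o(\log s/\log\log s)$, even for $m=d=2$.*

*Proof.* Put $q=24J$, $\ell_k=q^{-3k}$, $r_k=q\ell_k$ and $h_k=\ell_k/q$. For $k\le J$, divide $[0,1]^2$ into *level-$k$ squares* of side $\ell_k$. Let $\xi_k(x)$ be $x$ minus the center of its level-$k$ square. Let $X$ be the open set of points that, for every $1\le k\le J$, are farther than $h_k$ from the boundary of that square. The complement of $X$ has area at most $4J/q=1/6$.

Let $\Theta$ be a set of $q^2$ equally spaced unit vectors. For $w\in\Theta^J$, put $T_k=I-w_kw_k^\top$, $O_0=I$ and $O_k=(I-2T_k)O_{k-1}$. Define
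$$a_k=r_kw_k-2T_kO_{k-1}\xi_k(x),\qquad y_k=x+\sum_{i\le k}a_i,\qquad F_k=\sum_{i\le k}O_{i-1}^\top a_i.$$
On a level-$k$ square, $y_k(\cdot,w)$ is an affine isometry with linear part $O_k$. The map $F_k(\cdot,w)$ is affine there too, and its linear part has norm at most $2k$ and trace $-2k$. Also $\sum_{i>k}\|a_i\|\le h_k/10$. Set
$$S(x)=\{y_J(x,w):w\in\Theta^J\}.$$

*The map $S$ is $6$-Lipschitz on $X$.* Fix $w_1,\dots,w_{k-1}$. As $w_k$ runs over the whole unit circle, $a_k$ winds once around the origin, is $1.1r_k$-Lipschitz in $w_k$, and has norm in $[r_k,r_k+h_k]$. The points of $S(x)$ with this prefix are therefore within Hausdorff distance $5h_k$ of the circle of radius $r_k$ about $y_{k-1}(x,w)$.

If the squares of $x,x'$ first differ at level $k$, then $\|x-x'\|\ge2h_k$. Hence $d_H(S(x),S(x'))\le\|x-x'\|+10h_k\le6\|x-x'\|$. If they never differ, the bound is immediate.

*A test field.* Write $y=y_J(x,w)$ and $y'=y_J(x',w')$, with $x,x'\in X$. We claim that
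$$\|F_J(x,w)-F_J(x',w')\|\le2J\|x-x'\|+2\|y-y'\|.\tag{10}$$
Let $j$ be the first level at which the squares or the letters differ; if there is none, (10) is clear. The vector $F_J$ is within $h_j/5$ of $F_{j-1}+O_{j-1}^\top(y_J-y_{j-1})$. So the left side of (10) is at most
$$(2j-1)\|x-x'\|+\|y-y'\|+2h_j/5.$$
It suffices to show that $\|x-x'\|+\|y-y'\|\ge h_j$. This is clear if the level-$j$ squares differ. Otherwise it follows from
$$\|y_j(x,w)-y_j(x,w')\|\ge(r_j-\sqrt2\,\ell_j)\|w_j-w_j'\|\ge2h_j,$$
together with the isometry property and the bound on the remaining terms.

By (10), $F_J$ is a function $F(x,y)$ on the graph of $S$. Extend each component $F^i$ to $\mathbb R^2\times\mathbb R^2$, keeping the bound (10) and $|F^i|\le1$. The components of
$$\Phi(x)=\int F(x,y)\,d\mu_{S(x)}(y)$$
are $(2J+12C)$-Lipschitz on $X$. Extend them to the square with the same constant and with $|\Phi^i|\le1$.

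Let $e_1,e_2$ be the coordinate vectors. For $x\in X$, $y\in S(x)$ and small $t>0$, the trace identity and the isometry property give
$$\sum_{i=1}^2\big(F^i(x+te_i,y)-F^i(x,y)\big)\le(-2J+4)t.$$
Thus $\operatorname{div}\Phi\le-2J+4+24C$ almost everywhere on $X$, while $\operatorname{div}\Phi\le4J+24C$ almost everywhere. Integration over the square gives
$$-4\le\int\operatorname{div}\Phi\le24C+4-\tfrac56\cdot2J+\tfrac16\cdot4J=24C+4-J.\qquad∎$$

## 5 Applications to bilevel programming

### 5.1 Polynomial and mixed-integer followers

Let $X$ be a metric space, $I\subset\{1,\dots,m\}$, and
$$S(x)=\operatorname*{argmin}_y\big\{f(x,y):\ g_i(x,y)\le0\ (i\le p),\ \ y_j\in\{0,\dots,U\}\ (j\in I)\big\}.$$
Assume that $f$ and the $g_i$ are polynomials in $y$ of degree at most $d$, and that $\emptyset\ne S(x)\subset Y$. Their dependence on $x$ is arbitrary.

**Theorem 5.1.** *Let $\theta$ be as in (2), and put*
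$$C_0=m^c\log\big(2(p+2m+1)\max(d,U+1)\big).$$
*Under the probing belief,*
$$|\phi(x)-\phi(x')|\le L_1d(x,x')+L_2C_0\,d_H(S(x),S(x')).$$
*Moreover, replacing $S(x)$ by any compact subset of $Y$ within Hausdorff distance $\delta$ changes $\phi(x)$ by at most $L_2C_0\delta$.*

*Proof.* Let $v(x)$ be the optimal value. The set $S(x)$ is described by the inequalities $g_i(x,\cdot)\le0$, $f(x,\cdot)\le v(x)$ and $\pm\prod_{l=0}^U(y_j-l)\ge0$ for $j\in I$. It has format $(p+2m+1,\max(d,U+1))$. Apply (8) and (2). ∎

Thus $\phi$ inherits any modulus of continuity of $S$, with a loss that is polynomial in $m$ and logarithmic in the remaining data. No constraint qualification is involved.

### 5.2 Nonconvex followers under an error bound

Lipschitz solution maps with nonconvex values arise under conditions of Polyak–Łojasiewicz type (see [14]). We record one such case.

**Corollary 5.2.** *Let $\emptyset\ne S(x)=\operatorname{argmin}_{\mathbb R^m}f(x,\cdot)\subset Y$, where $f(x,\cdot)$ is a polynomial of degree at most $d$. Suppose that, for $y\in Y$, the gradient $\nabla_yf(\cdot,y)$ is $L_f$-Lipschitz and $d(y,S(x))\le\kappa\|\nabla_yf(x,y)\|$. Then, under the probing belief,*
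$$\operatorname{Lip}(\phi)\le L_1+m^c\log(2d)\,\kappa L_fL_2.$$

*Proof.* If $y\in S(x')$, then $\nabla_yf(x',y)=0$, so $d(y,S(x))\le\kappa L_f\,d(x,x')$. Hence $S$ is $\kappa L_f$-Lipschitz. Its values have format $(1,d)$, and (8) and (2) apply. ∎

## 6 Conclusion and open questions

For tame moving sets, the failure of Lipschitz continuity found in [7] can always be repaired by changing the belief. One rule does this for all such sets, with full support. In the semialgebraic case, its constant is polynomial in the dimension and logarithmic in the number and degree of the defining polynomials.

Three questions remain. Our exponent of $m$ is large, and we do not know the optimal one. A factor $\log\log s$ separates (8) from Proposition 4.7. Finally, each probe involves global optimization over $K$ and sampling near it, so we make no claim of efficient computation. It would be useful to identify the lower-level problems for which these operations are tractable.
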